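# Semi-Bandits with One Exchange per Round: Matroids, Polytope Edges and Best-of-Both-Worlds Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for combinatorial semi-bandits may replace their whole action in every round. We study learners that can only move along a given graph on the actions, for example by exchanging one base-arm per round. For every family of $m$-subsets of $[d]$ and every such graph, we show that the minimax regret is $\Theta(\sqrt T)$ if the graph contains all edges of the action polytope, $\tilde\Theta(T^{2/3})$ if it is strongly connected but misses an edge, and $\Theta(T)$ otherwise. In particular, one exchange per round permits $\sqrt T$ regret if and only if the actions are the bases of a matroid.

For every matroid we give a Best-of-Both-Worlds (BOBW) algorithm that makes at most $k$ exchanges per round. Its stochastic regret has the same logarithmic leading term as without the constraint, up to a universal constant. Its adversarial regret is $O(m\sqrt{dT/k})$, which is optimal on partition matroids up to a factor $O(\log(2m/k))$. On uniform matroids, one exchange per round attains the unconstrained rate $O(\sqrt{mdT})$ for large $T$.

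## 1 Introduction

In a combinatorial semi-bandit, a learner repeatedly selects an action made of $m$ out of $d$ base-arms, pays the sum of their losses, and observes each of these losses. In a matroid semi-bandit (Kveton et al., 2014), the actions are the bases of a matroid. Examples are the spanning trees of a network and the $m$-subsets of a catalogue. The latter case is the uniform matroid, or $m$-set problem.

Both standard loss regimes are well understood. Against adversarial losses, the minimax regret on the hardest action sets is $\Theta(\sqrt{mdT})$ (Audibert et al., 2014). With i.i.d. losses on a matroid, the optimal order is $\sum_i(\log T)/\Delta_i$, where $\Delta_i$ is the gap of base-arm $i$ (Kveton et al., 2014; Talebi and Proutiere, 2016). BOBW algorithms obtain both rates without being told the regime (Zimmert et al., 2019; Ito, 2021). Chen and Honda (2026) recently did so on every matroid with Follow-the-Perturbed-Leader, using only the greedy algorithm to select actions.

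Their analysis uses a local property of matroids: changing one weight changes the greedy basis by at most one exchange. Their algorithm, however, redraws every perturbation in each round, so it may replace all $m$ base-arms at once. Follow-the-Regularized-Leader (FTRL) has the same behavior. A network that can rewire one link at a time can run neither. Can a learner that makes a single exchange per round still have $\sqrt T$ adversarial and logarithmic stochastic regret? And is this ability peculiar to matroids, as the correctness of the greedy algorithm is?

The obvious approach keeps each action for a batch of rounds and walks to the next action between batches. The walk then acts as a switching cost, and switching costs force regret of order $T^{2/3}$ (Dekel et al., 2014). To our knowledge, no better rate was known for general matroids.

**Contribution of the Paper.** We answer both questions affirmatively, as a consequence of a classification of all constraints on moves between consecutive actions. Regret $\sqrt T$ is possible exactly when the learner may traverse every edge of the convex hull of the actions. We also determine the worst-case price of a budget of $k$ exchanges on matroids, up to a logarithm of $m/k$, and show that the $m$-set problem does not pay this price.

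The upper bounds rest on three ideas.

1. Any two actions can be joined by a short random walk along polytope edges whose mean stays exactly on the segment between them. Travel then costs nothing in expectation.
2. Near a vertex, the learner can explore without long walks. This preserves the stochastic rate.
3. For $m$-sets, slow movement biases the loss estimates. A small correction to the action, computed from the transpose of the estimator, cancels this bias exactly.

### 1.1 Related Work

**Limited switching.** Batching (Arora et al., 2012) and algorithms for deterministic Markov decision processes (Dekel and Hazan, 2013) give $T^{2/3}$ regret under movement constraints. Our lower bounds use the multi-scale noise idea of Dekel et al. (2014). Altschuler and Talwar (2018) found the rate $\tilde\Theta(T\sqrt{K/S})$ for $K$ arms and $S$ switches. Theorem 3.4 is a direct-sum version of their lower bound, with no loss in $\log T$. Switching costs have also been studied for BOBW algorithms (Rouyer et al., 2021; Amir et al., 2022), for combinatorial actions (Dong and Tan, 2024), and with a second observation per round (Shi et al., 2022). In our model a move is either free or forbidden.

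**Combinatorial semi-bandits.** Our regularizer and self-bounding argument follow Zimmert et al. (2019). Chen et al. (2026) and Chen and Honda (2026) give perturbation-based BOBW algorithms for $m$-sets and matroids, without movement constraints. Our classification resembles that of partial monitoring (Bartók et al., 2014), where neighboring actions also separate $\sqrt T$ from $T^{2/3}$.

**Borrowed tools.** Our walk on matroids is close to bijective basis exchange (Brualdi, 1969) and swap rounding (Chekuri et al., 2010). Short paths on 0/1 polytopes go back to Naddef (1989), but we also need to control their mean. We handle delay by interleaving learners (Weinberger and Ordentlich, 2002). We space out exploratory rounds by a pattern of random bits, as Cesa-Bianchi et al. (2018) space out updates.

## 2 Preliminaries

We first define the problem, then the geometric tools, and then the main algorithm.

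### 2.1 Semi-Bandits with a Move Graph

The action set is $\mathcal A\subset\{0,1\}^d$, where $|\mathcal A|\ge2$ and every action has exactly $m$ ones. We identify actions with their supports and write $\delta(a,b)=|a\setminus b|=\frac12\|a-b\|_1$. Base-arms that belong to all actions or to none play no role, and we assume they have been deleted.

A *move graph* $G$ is a directed graph on $\mathcal A$ containing every loop. In round $t$ the learner plays $z_t\in\mathcal A$, pays $\langle\ell_t,z_t\rangle$ with $\ell_t\in[0,1]^d$, and observes $\ell_{t,i}$ for $i\in z_t$. The first action is arbitrary. Afterwards, $(z_t,z_{t+1})$ must be an arc of $G$ with probability one. The graph $G_k$ allows the moves with $\delta(z_t,z_{t+1})\le k$. The regret is
$$\mathcal R(T)=\max_{a\in\mathcal A}\mathbb E\sum_{t=1}^T\langle\ell_t,z_t-a\rangle .$$

In the *adversarial setting*, the losses are arbitrary but fixed in advance, and $\mathcal R^*(T)$ denotes the minimax regret. Fixing them in advance is necessary. Suppose an action picks one base-arm from each of $m$ pairs and $k<m/2$. An adversary who puts loss $1$ on $z_{t-1}$ and $0$ elsewhere forces linear regret under $G_k$.

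In the *stochastic setting*, the loss vectors are i.i.d. with mean $\mu$, and the optimal action $a^*$ is unique. For $i\notin a^*$, let $\Delta_i=\min_{a\ni i}\langle\mu,a-a^*\rangle$, and let $\Delta_{\min}=\min_{i\notin a^*}\Delta_i$.

### 2.2 Polytope Edges and Bridges

Let $P=\operatorname{conv}\mathcal A$. Two actions are *adjacent* if they span an edge of $P$. The *pivot graph* $G_{\rm piv}$ consists of the loops and all ordered pairs of adjacent actions. Let $\kappa\le m$ be the largest value of $\delta(a,b)$ over adjacent pairs. By a theorem of Gelfand et al. (1987), $\mathcal A$ is the family of bases of a matroid if and only if $\kappa=1$.

Let $K_z$ be the cone generated by $\{a-z:a\in\mathcal A\}$.

**Lemma 2.1.** *Every $y\in K_z$ can be written as $y=\sum_v c_v(v-z)$, where $v$ ranges over the actions adjacent to $z$ and $c_v\ge0$. The $\ell_1$ norm is additive on $K_z$, so $\sum_vc_v\,\delta(z,v)=\frac12\|y\|_1$. If $y=b-z$ with $b\in\mathcal A$, then $\delta(v,b)=\delta(z,b)-\delta(z,v)$ whenever $c_v>0$.*

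*Proof.* The cone of a polytope at a vertex is generated by the incident edges. Every vector in $K_z$ is nonpositive on $z$ and nonnegative elsewhere, so no cancellation occurs in sums. This gives additivity. It also shows that, when $y=b-z$ and $c_v>0$, the action $v$ differs from $z$ only where $b$ does. ∎

Fix one such decomposition for each pair $(z,y)$, and call $\sum_vc_v$ the *weight* of $y$. A point $x\in P$ is *anchored at* $z$ if $x-z$ has weight at most $1/4$. In that case $\|x-z\|_\infty\le1/4$, so $z$ is unique and is found by rounding $x$.

Let $\xi_0,\xi_1,\ldots$ be independent fair bits, and let $y\in K_z$ have weight at most $1/4$. The random action $\mathrm{Probe}_n(z,y)$ equals $z$ unless $(\xi_{n-1},\xi_n)=(0,1)$. In that case it equals each neighbor $v$ with probability $4c_v$, and $z$ otherwise. Its mean is $z+y$. The pattern $(0,1)$ cannot occur at both $n$ and $n+1$, so *consecutive probes around the same $z$ are equal or adjacent*.

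**Definition 2.2.** A *bridge of length $\tau$* in $G$ consists of a profile $h_0,\ldots,h_\tau\in[0,1]$, with $h_0=0$ and $h_\tau=1$, and for each pair $a,b\in\mathcal A$ a random walk $Z_0=a,\ldots,Z_\tau=b$ in $G$ such that
$$\mathbb E Z_s=(1-h_s)a+h_sb\qquad(0\le s\le\tau).\tag{1}$$
It is *symmetric* if $h_s+h_{\tau-s}=1$ for all $s$.

The profile must not depend on $a$ and $b$. By (1), $a\cap b\subset Z_s\subset a\cup b$ almost surely.

### 2.3 FTRL with Waypoints

Define
$$\psi(u)=2u-2\sqrt u+(1-u)\ln(1-u),\qquad \Gamma(x)=-\sum_{i}\psi(x_i).$$
The algorithm draws a sequence of actions $a_1,a_2,\ldots$, called *waypoints*. The trip from $a_n$ to $a_{n+1}$ is *leg* $n$.

**Algorithm 1.** The input is a symmetric bridge of length $\tau$ in a graph $G\supseteq G_{\rm piv}$. For $n=1,2,\ldots$:

1. Let $S_n$ be the number of long legs among legs $1,\ldots,n-2$. Set $\beta_n=\sqrt n+2\tau\sqrt{1+S_n}$ and
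$$x_n=\arg\min_{x\in P}\Big\langle\sum_{j<n,\ j\equiv n\ (\mathrm{mod}\ 4)}\hat\ell_j,\ x\Big\rangle-\beta_n\Gamma(x).$$
2. If $x_n$ is anchored at some $z$, let $a_n=\mathrm{Probe}_n(z,x_n-z)$. Otherwise draw $a_n\in\mathcal A$ with mean $x_n$.
3. If $n=1$, play $a_1$. If $x_{n-1}$ and $x_n$ are anchored at the same action, leg $n-1$ is *short*: play $a_n$. Otherwise it is *long*: play steps $1,\ldots,\tau$ of the bridge from $a_{n-1}$ to $a_n$.
4. If $n\ge2$, compute $\hat\ell_{n-1}$ by (2) below.

Let $t_n$ be the round in which waypoint $n$ is reached, with $t_0=0$, and let $W_n=\{t:t_{n-1}<t<t_{n+1}\}$. We divide each round among the waypoints using shares $H_n(t)$. Put $H_n(t_n)=1$. If $t$ is an interior step $s$ of a long leg $n$, put $H_n(t)=1-h_s$ and $H_{n+1}(t)=h_s$. All other shares are zero, so $\sum_nH_n(t)=1$.

For $t\in W_n$, let $a'(t)$ be the other end of the leg containing $t$. Its value at $t=t_n$ is irrelevant. Define
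$$\hat\ell_{n,i}=\frac{a_{n,i}}{x_{n,i}}\sum_{t\in W_n}\Big(z_{t,i}-(1-H_n(t))\,a'_i(t)\Big)\ell_{t,i}.\tag{2}$$
If $i$ belongs to both ends of the leg, it is held throughout and the coefficient of $\ell_{t,i}$ is $H_n(t)$. If it belongs only to $a_n$, the coefficient is $z_{t,i}$. Thus (2) uses only observed losses. All moves are legal by Section 2.2.

## 3 Main Results

Our first result covers all action sets and all move graphs. Its proof is in Appendices B.4 and C.

**Theorem 3.1.** *With constants that may depend on $\mathcal A$ and $G$, the following hold.*

1. *If $G\supseteq G_{\rm piv}$, then $\mathcal R^*(T)=\Theta(\sqrt T)$.*
2. *If $G$ is strongly connected and $G\not\supseteq G_{\rm piv}$, then $\mathcal R^*(T)$ is $\Omega((T/\log T)^{2/3})$ and $O(T^{2/3})$.*
3. *If $G$ is not strongly connected, then $\mathcal R^*(T)=\Theta(T)$.*

*The same statements hold if the learner observes only the total loss $\langle\ell_t,z_t\rangle$.*

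Since $G_k\supseteq G_{\rm piv}$ exactly when $k\ge\kappa$, we obtain a characterization of matroids.

**Corollary 3.2.** *With one exchange per round, $\mathcal R^*(T)=O(\sqrt T)$ if and only if $\mathcal A$ is the family of bases of a matroid. For every other action set, $\mathcal R^*(T)=\Omega((T/\log T)^{2/3})$.*

For contrast, two perfect matchings of $K_{m,m}$ are adjacent exactly when their symmetric difference is one cycle (Chvátal, 1975), so $\kappa=m$. A learner that may reassign all but one of $m$ items in each round therefore cannot achieve $\sqrt T$ regret.

In the remaining theorems, all hidden constants are universal. The next one is proved in Appendix B.3.

**Theorem 3.3.** *Without knowing the regime or the horizon $T\ge2$, Algorithm 1 has the following guarantees.*

1. *For every matroid and $1\le k\le m$, it can be run in $G_k$. Its adversarial regret is $O(m\sqrt{dT/k})$, and its stochastic regret is*
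$$O\Big(\sum_{i\notin a^*}\frac{\log T}{\Delta_i}+\frac{m^2d}{k\,\Delta_{\min}}\Big).$$
2. *For every action set, it can be run in $G_{\rm piv}$. Its adversarial regret is $O(m\sqrt{dT\log(2m)})$, and its stochastic regret is*
$$O\Big(\kappa\sum_{i\notin a^*}\frac{\log T}{\Delta_i}+\frac{m^2d\log(2m)}{\Delta_{\min}}\Big).$$

Even for $k=1$, the stochastic bound in part 1 is no larger in order than the unconstrained bound of Chen and Honda (2026), whose additive term is $m^3d/\Delta_{\min}$.

Unlike their method, Algorithm 1 solves a convex program, and we analyze its exact minimizer. On matroids, its other steps are a decomposition into bases (Cunningham, 1984) and linear programs over at most $md$ exchanges. We make no efficiency claim for general action sets.

The extra factor $\sqrt{m/k}$ in the adversarial bound is essentially necessary (Appendix C.3).

**Theorem 3.4.** *Consider the partition matroid that picks one base-arm from each of $m$ blocks of size $d/m\ge2$. For $1\le k\le m$, $T\ge d/k$ and $G=G_k$,*
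$$\mathcal R^*(T)=\Omega\Big(\frac{m\sqrt{dT/k}}{\log(2m/k)}\Big).$$

One might expect the same factor whenever replacing an action takes $m/k$ rounds. This is false (Appendix D).

**Theorem 3.5.** *Let $\mathcal A$ consist of all $m$-subsets of $[d]$, and let $G=G_1$. There is $T_0(d)$ such that $\mathcal R^*(T)=O(\sqrt{mdT})$ for all $T\ge T_0(d)$.*

For $m\le d/2$, this matches the lower bound for unconstrained learners (Lattimore et al., 2018).

## 4 Regret Analysis

In the upper bounds, we fix the loss sequence, set $\ell_t=0$ for $t>T$, and let the algorithm run on past round $T$.

### 4.1 Existence of Bridges

The following lemma, proved in Appendix A, supplies the input of Algorithm 1.

**Lemma 4.1.**

1. *Let $a,b$ be bases of a matroid and let $\tau\ge\max\{1,\delta(a,b)\}$. There is a random walk from $a$ to $b$ in $G_1$ satisfying (1) with $h_s=s/\tau$. Hence $G_k$ has a symmetric bridge of length $\lceil m/k\rceil$.*
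2. *For every action set, $G_{\rm piv}$ has a symmetric bridge of length $O(m\log(2m))$.*

For part 2, it is easy to make a walk drift towards $b$ with the correct mean. The difficulty is to make it arrive surely by a fixed time. Forcing the late walks to hurry pushes the mean off the segment. We cancel this error by letting the walks that have already arrived make brief excursions from $b$.

### 4.2 Regret Decomposition

Let $\mathcal F_n$ be generated by $\xi_0,\ldots,\xi_n$ and all other random choices in iterations $1,\ldots,n$. It is trivial for $n<0$. Let $\tilde\ell_n=\sum_tH_n(t)\ell_t$.

**Lemma 4.2.** *The point $x_n$, the rate $\beta_n$, the window $W_n$ and the shares $H_n$ are $\mathcal F_{n-2}$-measurable. Moreover,*
$$\mathbb E[a_n\mid\mathcal F_{n-2}]=x_n,\qquad \mathbb E[\hat\ell_n\mid\mathcal F_{n-2}]=\tilde\ell_n,\qquad \mathbb Ez_t=\mathbb E\sum_nH_n(t)x_n .$$

The regret of the moving learner thus equals that of the points $x_n$ on the losses $\tilde\ell_n$, with no term for travel. Let $N=\min\{n:t_n\ge T\}\le T$, and let $S$ count the long legs among legs $1,\ldots,N$.

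**Lemma 4.3.** *For every $a\in\mathcal A$,*
$$\mathbb E\sum_{t=1}^T\langle\ell_t,z_t-a\rangle\le\mathbb E\Big[8\sum_{n=1}^N\frac{\Gamma(x_n)}{\sqrt n}+110\,\tau\sqrt{md(1+S)}\Big].$$

Both lemmas are proved in Appendix B. The adversarial bound follows from $S\le T/\tau+2$. In the stochastic setting, each long leg accounts for regret $\Omega(\tau\Delta_{\min})$. The second term is then self-bounding and contributes only a constant.

### 4.3 Outline for the Remaining Bounds

The lower bounds add a common random drift to the losses of competing base-arms. The learner can compare them only by switching between them or by holding two at once. If a polytope edge is forbidden, both require playing a third action, which we make expensive. In a partition matroid, each block receives its own drift, so the blocks compete for the exchange budget.

For $m$-sets there is only one drift to remove, and a constant number of fresh observations estimates it. This gives an estimator whose conditional mean is $A\tilde\ell$, where the matrix $A$ depends on a slowly moving sample drawn from an old iterate $\bar x$. The correlation of $A$ with the current iterate $x$ causes a bias $\langle\tilde\ell,A^\top(x-\bar x)\rangle$. Because the drift has been removed, $A^\top(x-\bar x)$ is parallel to $P$. The learner can therefore add this vector to its mean action, which accounts for the bias exactly.

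## 5 Conclusion

The edges of the action polytope are exactly the moves needed for $\sqrt T$ regret, and they also suffice for BOBW guarantees. Single exchanges are enough precisely on matroids.

Logarithmic gaps remain in Theorem 3.1(2) and between Theorems 3.3 and 3.4. Theorem 3.5 uses a known, large horizon and gives no stochastic guarantee. Theorems 3.4 and 3.5 show that the price of slow movement depends on more than $m$ and $d$. Determining it for each matroid remains open.

## A Construction of Bridges

### A.1 Proof of Lemma 4.1(1)

Suppose the walk is at $z$ with $n\ge\delta(z,b)$ steps left. Decompose $b-z=\sum_vc_v(v-z)$. Since $\kappa=1$, Lemma 2.1 gives $\sum_vc_v=\delta(z,b)$, and each $v$ with $c_v>0$ is one exchange closer to $b$. Move to $v$ with probability $c_v/n$, and stay otherwise.

If $\delta(z,b)=n$, the walk surely moves. Hence its distance to $b$ never exceeds the number of remaining steps, and $Z_\tau=b$. Also,
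$$\mathbb E[Z_{s+1}-b\mid Z_s]=\Big(1-\frac1{\tau-s}\Big)(Z_s-b),$$
which gives $\mathbb E[Z_s-b]=(1-s/\tau)(a-b)$. For $G_k$, take a walk of length $k\lceil m/k\rceil$ and keep every $k$-th step. ∎

### A.2 Proof of Lemma 4.1(2)

Define a Markov chain with $Y_0=a$. At $z$, decompose $b-z=\sum_vc_v(v-z)$, move to $v$ with probability $c_v/m$, and stay otherwise. This is valid because $\sum_vc_v\le\delta(z,b)\le m$. With $q=1-1/m$,
$$\mathbb E[Y_s-b]=q^s(a-b).$$
Every actual move lowers the distance to $b$. The chain is therefore absorbed at $b$ almost surely, after at most $m$ actual moves.

Let $n=\lceil m\ln(8m^2)\rceil$, so that $q^n\le1/(8m^2)$. Let $E=\{Y_n=b\}$. Then $\mathbb P(E^c)\le\mathbb E\,\delta(Y_n,b)\le mq^n\le1/8$.

For $1\le s\le m$, let $Y'_s$ be the position of the chain after its first $s$ actual moves following time $n$, or $b$ if it makes fewer. Thus $Y'_m=b$. Put
$$D=\sum_{j\ge n}(Y_j-b),\qquad\text{so that}\qquad \mathbb ED=mq^n(a-b).$$
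The vector $Y'_s-b$ is either zero or one of the terms of $D$. Hence
$$e_s:=\mathbb E\big[D-(Y'_s-b)\big]\in K_b .$$
By additivity of the norm, $\frac12\|e_s\|_1\le\frac12\|\mathbb ED\|_1\le m^2q^n\le1/8$. So $e_s/\mathbb P(E)$ has weight at most $1/4$.

Now set $Z_s=Y_s$ for $s\le n$. Using fresh bits for the probes, set
$$Z_{n+s}=\begin{cases}\mathrm{Probe}_s\big(b,\,e_s/\mathbb P(E)\big)&\text{on }E,\\ Y'_s&\text{on }E^c,\end{cases}\qquad 1\le s\le m,$$
and finally $Z_{n+m+1}=b$. This is a walk in $G_{\rm piv}$. Since $Y'_s=b$ on $E$,
$$\mathbb E[Z_{n+s}-b]=e_s+\mathbb E[Y'_s-b]=mq^n(a-b).$$
So (1) holds with $\tau=n+m+1$ and a profile in $[0,1]$ that depends only on $m$.

To make the bridge symmetric, use this walk with probability $1/2$, and otherwise reverse the walk constructed from $b$ to $a$. The new profile is $(h_s+1-h_{\tau-s})/2$. ∎

## B Upper Bounds

### B.1 Proof of Lemma 4.2

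The point $x_n$ and the rate $\beta_n$ depend only on $x_1,\ldots,x_{n-1}$ and on the estimates $\hat\ell_j$ with $j\le n-4$. These estimates are computed by iteration $n-3$. By induction, $x_n$ and $\beta_n$ are $\mathcal F_{n-3}$-measurable. The window $W_n$ and the shares $H_n$ are determined by $x_1,\ldots,x_{n+1}$, so they are $\mathcal F_{n-2}$-measurable.

The bits $\xi_{n-1},\xi_n$ are independent of $\mathcal F_{n-2}$. Hence $\mathbb E[a_n\mid\mathcal F_{n-2}]=x_n$ in both cases of step 2.

Consider a leg with ends $a_n$ and $a'$. Condition on both ends and on everything drawn before its walk. For a round $t$ of this leg, (1) says that $z_t$ has mean $H_n(t)a_n+(1-H_n(t))a'$. The coefficient of $\ell_{t,i}$ inside the sum in (2) therefore has conditional mean $H_n(t)a_{n,i}$. Applying this to each of the two legs at $a_n$ gives
$$\mathbb E[\hat\ell_{n,i}\mid\mathcal F_{n-2}]=\mathbb E\Big[\frac{a_{n,i}}{x_{n,i}}\,\Big|\,\mathcal F_{n-2}\Big]\tilde\ell_{n,i}=\tilde\ell_{n,i}.$$
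The same conditioning gives $\mathbb Ez_t=\mathbb E\sum_nH_n(t)a_n=\mathbb E\sum_nH_n(t)x_n$. ∎

### B.2 Proof of Lemma 4.3

We have $\psi''(u)=\frac12u^{-3/2}+(1-u)^{-1}$ and $\psi(0)=\psi(1)=0$. Also,
$$\sqrt u\,(1-u)\le-\psi(u)\le\min\Big\{2\sqrt u,\ (1-u)\ln\frac e{1-u}\Big\}.\tag{3}$$
These inequalities follow from $2\sqrt u\le1+\sqrt u\le2$ and $0\le-(1-u)\ln(1-u)\le u$. In particular, $0\le\Gamma\le2\sqrt{md}$ on $P$, and $\Gamma=0$ on $\mathcal A$. Since $P$ meets $(0,1)^d$ and $\psi'$ diverges at both endpoints, $x_n\in(0,1)^d$.

**Decomposition.** Let $D_\psi$ be the Bregman divergence of $\psi$, and define
$$\phi(u,y)=\sup_{v\in[0,1]}\{y(u-v)-D_\psi(v,u)\},\qquad \mathrm{st}_n=\beta_n\sum_i\phi\big(x_{n,i},\hat\ell_{n,i}/\beta_n\big).$$
Let $\hat L_n$ be the sum of estimates in step 1, and let $F_n(L)=\min_{x\in P}\{\langle L,x\rangle-\beta_n\Gamma(x)\}$, with $\beta_n=0$ for $n\le0$. First-order optimality of $x_n$ gives
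$$F_n(\hat L_n+\hat\ell_n)\ge F_n(\hat L_n)+\langle\hat\ell_n,x_n\rangle-\mathrm{st}_n .$$
Evaluating at $x_n$ gives $F_{n-4}(\hat L_n)\le F_n(\hat L_n)+(\beta_n-\beta_{n-4})\Gamma(x_n)$. Finally, $F_n(L)\le\langle L,a\rangle$. Telescoping within each residue class modulo 4 yields
$$\sum_{n\le N}\langle\hat\ell_n,x_n-a\rangle\le\sum_{n\le N}(\beta_n-\beta_{n-4})\Gamma(x_n)+\sum_{n\le N}\mathrm{st}_n .\tag{4}$$
The event $\{n\le N\}=\{t_{n-1}<T\}$ lies in $\mathcal F_{n-2}$, and $\tilde\ell_n=0$ for $n>N$. By Lemma 4.2, the left side of (4) has expectation $\mathbb E\sum_{t\le T}\langle\ell_t,z_t-a\rangle$.

**Penalty term.** We have $\sqrt n-\sqrt{(n-4)_+}\le4/\sqrt n$, and the second part of $\beta_n$ telescopes in each class. So the first sum on the right of (4) is at most
$$4\sum_{n\le N}\Gamma(x_n)/\sqrt n+16\,\tau\sqrt{md(1+S)}.$$

**Stability term.** For $y\ge0$, only $v\le u$ matters in $\phi(u,y)$. There $\psi''\ge\frac12u^{-3/2}$, which gives $\phi(u,y)\le u^{3/2}y^2$. Keeping only the logarithmic part of $\psi$ gives
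$$\phi(u,y)\le(1-u)(e^y-1-y)\le1.1\,(1-u)y^2\qquad(0\le y\le2).$$

Let $w_n=|W_n|$, so $w_n\le2\tau\le\beta_n$. Take $u=x_{n,i}$ and $y=\hat\ell_{n,i}/\beta_n$. Then $0\le y\le(w_n/\beta_n)a_{n,i}/u$, and $\mathbb E[y^2\mid\mathcal F_{n-2}]\le(w_n/\beta_n)^2/u$. Use the first bound on $\phi$ when $u\le1/2$ and the second when $u>1/2$. With (3), this gives
$$\mathbb E[\mathrm{st}_n\mid\mathcal F_{n-2}]\le4w_n^2\,\Gamma(x_n)/\beta_n .$$

If waypoint $n$ touches no long leg, then $w_n=1$ and this is at most $4\Gamma(x_n)/\sqrt n$. If it is an end of the $j$-th long leg, then $1+S_n\ge\max\{1,j-1\}\ge j/2$, and the bound is at most $16\tau\sqrt{2md/j}$. Summing over both ends and over $j\le S$ gives at most $91\tau\sqrt{mdS}$. Adding the penalty term proves the lemma. ∎

### B.3 Proof of Theorem 3.3

We show that a symmetric bridge of length $\tau$ gives adversarial regret $O(\sqrt{\tau mdT})$ and stochastic regret
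$$O\Big(\kappa\sum_{i\notin a^*}\frac{\log T}{\Delta_i}+\frac{\tau md}{\Delta_{\min}}\Big).$$
The theorem then follows from Lemma 4.1.

**Adversarial setting.** Legs $1,\ldots,N-2$ end before round $T$, so $S\le T/\tau+2$. If $T\ge\tau$, Lemma 4.3 and $\Gamma\le2\sqrt{md}$ give the claim. If $T<\tau$, then $\mathcal R(T)\le mT\le\sqrt{\tau mdT}$.

**Stochastic setting.** Write $\Delta=\Delta_{\min}\le m$ and $r_n=\langle\mu,x_n-a^*\rangle$. Decompose $x_n-a^*=\sum_vc_v(v-a^*)$. Each $v$ contains at most $\kappa$ base-arms outside $a^*$, and its gap is at least $\Delta_i$ for each of them. Therefore
$$r_n\ge\frac1\kappa\sum_{i\notin a^*}\Delta_ix_{n,i},\qquad r_n\ge\Delta\sum_vc_v\ge\Delta(1-x_{n,i})\quad(i\in a^*).\tag{5}$$
In particular, $r_n\ge\Delta/4$ unless $x_n$ is anchored at $a^*$.

Since $z_t$ is independent of $\ell_t$, we have $\mathcal R(T)=\mathbb E\sum_{t\le T}\langle\mu,z_t-a^*\rangle$. Apply Lemma 4.2 conditionally on the losses to get $\mathcal R(T)=\mathbb E\sum_n\omega_nr_n$, where $\omega_n=\sum_{t\le T}H_n(t)$.

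For $n<N$, we have $\omega_n\ge1$. By symmetry of the profile, both ends of a long leg with index at most $N-2$ have $\omega_n\ge\tau/2$. At least one of these ends is not anchored at $a^*$, and each waypoint ends at most two legs. Hence
$$\mathcal R(T)\ge\mathbb E\sum_{n<N}r_n,\qquad \mathcal R(T)\ge\frac{\tau\Delta}{16}\,\mathbb E[S-2].$$
Subtract the average of these inequalities from twice the bound of Lemma 4.3:
$$\mathcal R(T)\le\mathbb E\sum_{n<N}\Big(\frac{16\,\Gamma(x_n)}{\sqrt n}-\frac{r_n}2\Big)+32\sqrt{md}+\mathbb E\Big[220\,\tau\sqrt{md(1+S)}-\frac{\tau\Delta(S-2)}{32}\Big].$$
Maximizing over $S$ and using $\Delta\le\sqrt{md}$ shows that the last two terms are $O(\tau md/\Delta)$.

For $y\in[0,1]$, we have $y\ln(e/y)\le\min\{1,4y^{3/4}\}$. So (3) and (5) give
$$\Gamma(x_n)\le2\sum_{i\notin a^*}\sqrt{x_{n,i}}+m\min\{1,4(r_n/\Delta)^{3/4}\}.$$
Set $r_n/4$ against each of these two parts. By (5), the first part contributes at most
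$$\sum_{i\notin a^*}\Big(32\sqrt{\frac{x_{n,i}}n}-\frac{\Delta_ix_{n,i}}{4\kappa}\Big)\le\sum_{i\notin a^*}\frac{1024\,\kappa}{n\Delta_i}.$$
The second contributes $O(\min\{m/\sqrt n,\ m^4/(\Delta^3n^2)\})$, by maximizing over $r_n$. Splitting at $n=m^2/\Delta^2$ shows that these terms sum to $O(m^2/\Delta)$. Summing the first part over $n\le T$ completes the proof. ∎

### B.4 Upper Bounds in Theorem 3.1

We prove these using only the total loss. We use Exp3 on $K=|\mathcal A|$ arms. Over $n$ rounds with losses in $[0,1]$, its expected regret against any fixed arm is at most $\sqrt{2nK\ln K}$, even if the losses depend on its past plays (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1).

**Case 1.** Make every leg a bridge of length $\tau$, so that the $\tilde\ell_n$ are deterministic. Let copy $n\bmod3$ of Exp3 draw $a_n$, and feed it the total loss over $W_n$, divided by $2m\tau$.

The law of $a_{n+1}$ is determined by round $t_{n-1}$. To analyze the copy that draws $a_n$, we may therefore draw $a_{n+1}$ first. We may also draw in advance, for each $a\in\mathcal A$, the two bridges that would be used if $a_n=a$. This defines a loss $f_n(a)\in[0,1]$ before $a_n$ is drawn.

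By (1), $2m\tau f_n(a)$ has conditional mean $\langle\tilde\ell_n,a\rangle$ plus a term that does not depend on $a$. Summing the guarantees of the three copies gives
$$\mathbb E\sum_t\langle\ell_t,z_t-a\rangle=\mathbb E\sum_n\langle\tilde\ell_n,a_n-a\rangle=O(\sqrt T).$$

**Case 2.** Use batches of length $K+\lceil T^{1/3}\rceil$. In each batch, spend the first $K$ rounds walking to the action chosen by Exp3, and feed it the normalized loss of the remaining rounds. The walking and the regret of Exp3 each cost $O(T^{2/3})$.

**Case 3.** The regret is always at most $mT$. ∎

## C Lower Bounds

### C.1 An Information Bound

Fix integers $K\ge2$ and $L\ge1$, and a number $B\ge K$. Set
$$\varepsilon=\frac1{64}\sqrt{\frac K{(L+1)B}},\qquad \sigma^2=\frac1{256(L+1)}.$$
Take independent $N(0,\sigma^2)$ variables $\zeta_I$, one for each dyadic interval of rounds of length $1,2,\ldots,2^{L-1}$, and $\zeta_{t,i}$, one for each round $t$ and each $i\in[K]$. Let $\chi$ be uniform on $[K]$ and independent of these. Define
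$$X_t=\sum_{I\ni t}\zeta_I,\qquad Y_{t,i}=X_t+\zeta_{t,i}-\varepsilon\mathbf 1[i=\chi].$$
Let $y_{t,i}$ be $\frac12+Y_{t,i}$ clipped to $[0,1]$.

Given $X_t$ and $\chi$, the difference $y_{t,i}-y_{t,\chi}$ has the same mean $\theta_t\in[0,\varepsilon]$ for every $i\ne\chi$. Chebyshev's inequality gives $\mathbb P(|X_t+\zeta_{t,i}|>1/4)\le1/16$, so $\mathbb E\theta_t\ge15\varepsilon/16$. Hence, for any event $E$,
$$\mathbb E[\theta_t\mathbf 1_E]\ge\varepsilon\,(\mathbb P(E)-1/16).\tag{6}$$

An *observer* adaptively chooses sets $O_t\subset[K]$ for $t\le T$, and sees $Y_{t,i}$ for $i\in O_t$. Let $U_i=\{t:O_t=\{i\}\}$ and $V_i=\{t:O_t\supsetneq\{i\}\}$. Let $J_i$ be the number of maximal intervals in $U_i$, and put
$$B_i=2LJ_i+2^{1-L}|U_i|+|V_i|.$$

**Lemma C.1.** *If $\sum_iB_i\le B$ always, then $\mathbb E|U_\chi|\le5T/8$.*

*Proof.* We may assume that the observer is deterministic. Let $\mathbb P_i$ be the law of its observations given $\chi=i$, and let $\mathbb P_0$ be their law with the $\varepsilon$ term removed.

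First suppose that the sets $O_t$ are fixed in advance. The set $U_i$ is a disjoint union of at most $2LJ_i+2^{1-L}|U_i|$ of our dyadic intervals. Shift their variables $\zeta_I$ by $-\varepsilon$, and do the same to $\zeta_{t,i}$ for $t\in V_i$. This turns $\mathbb P_0$ into $\mathbb P_i$. By data processing, the KL divergence is at most $\varepsilon^2B_i/(2\sigma^2)$.

For adaptive sets, use the chain rule. Given the past, the new observations are Gaussian under both laws and have the same covariance. This covariance and the difference of the means depend only on $O_1,\ldots,O_t$, and not on the observed values. The conditional divergences along a run therefore sum to the divergence of the fixed design used in that run. Thus
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\varepsilon^2\,\mathbb E_0B_i/(2\sigma^2).$$
The sets $U_i$ are disjoint, so Pinsker's and Jensen's inequalities give
$$\frac{\mathbb E|U_\chi|}T\le\frac1K+\sqrt{\frac{\varepsilon^2B}{4K\sigma^2}}=\frac1K+\frac18\le\frac58 .\qquad∎$$

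Below, we bound the regret on average over random loss sequences. Some fixed sequence then forces at least as much regret. Lower bounds for semi-bandit feedback also apply when only the total loss is observed.

### C.2 Lower Bounds in Theorem 3.1

**Case 1.** Let all losses be independent fair bits. The learner's expected loss is $mT/2$. The better of two fixed distinct actions, chosen in hindsight, has expected loss $mT/2-\Omega(\sqrt T)$.

**Case 2.** Let $b_1,b_2$ be adjacent actions such that the move $b_1\to b_2$ is forbidden. Since they span a face, there are $u\in\mathbb R^d$ and $\lambda>0$ with
$$\langle u,b_1\rangle=\langle u,b_2\rangle\le\langle u,a\rangle-2\lambda\qquad\text{for all }a\notin\{b_1,b_2\}.$$
All actions have the same size, so after scaling and shifting we may assume $u\in[1/3,2/3]^d$ and $\lambda\le1/3$. Pick $i_1\in b_1\setminus b_2$ and $i_2\in b_2\setminus b_1$.

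Use Appendix C.1 with $K=2$, $L=1+\lceil\log_2T\rceil$ and $B=11LM$, where $M=\lceil(T/L)^{2/3}\rceil$. Let $\ell_t$ equal $u$, plus $\lambda y_{t,1}$ in coordinate $i_1$ and $\lambda y_{t,2}$ in coordinate $i_2$.

Call a round *outside* if $z_t\notin\{b_1,b_2\}$, and let $Q$ count these rounds. Compared with $b_\chi$, an outside round costs at least $\lambda$. Playing the wrong one of $b_1,b_2$ costs $\lambda\theta_t$ in conditional expectation, because $z_t$ is chosen independently of the variables $\zeta_{t,i}$. Thus the expected regret $R$ against $b_\chi$ satisfies
$$R\ge\lambda\,\mathbb EQ\qquad\text{and}\qquad R\ge\lambda\sum_t\mathbb E\big[\theta_t\mathbf 1[z_t\ne b_\chi]\big].$$

Define an observer that simulates the learner. It uses $O_t=\{j\}$ when $z_t=b_j$ and $O_t=\{1,2\}$ in outside rounds. From the $(M+1)$-th outside round on, it uses $O_t=\varnothing$.

Every run of $b_1$ except possibly the last is followed by an outside round. Every run of $b_2$ except possibly the first is preceded by one. So $J_1,J_2\le M+1$, and
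$$B_1+B_2\le4L(M+1)+1+2M\le B.$$

If $\mathbb P(Q>M)\ge1/16$, then $R\ge\lambda M/16$. Otherwise, Lemma C.1 shows that $b_\chi$ is played at most $(5/8+1/16)T$ times in expectation. Then (6) gives $R\ge\lambda\varepsilon T/4$. Both bounds are $\Omega((T/\log T)^{2/3})$.

**Case 3.** Suppose $a$ cannot be reached from $b$. In the first $\lfloor T/2\rfloor$ rounds, give loss $1/(4m)$ to the base-arms outside $b$ and zero to the rest.

If the learner visits $b$ during these rounds with probability at most $1/2$, continue with zero losses. Its regret against $b$ is at least $\lfloor T/2\rfloor/(8m)$. Otherwise, continue with loss $1$ outside $a$ and zero on $a$. The learner then loses at least $T/4$ in expectation, while $a$ loses at most $T/8$. ∎

### C.3 Proof of Theorem 3.4

Give each block an independent copy of the losses $y_{t,i}$ from Appendix C.1, with
$$K=d/m,\qquad L=1+\lceil\log_2(m/k)\rceil,\qquad B=34LkT/m .$$
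Here $kT/m\ge K\ge2$. Call a block *busy* if the learner changes its base-arm in that block more than $M=16kT/m$ times. There are at most $kT$ changes in total, so at most $m/16$ blocks are busy.

Fix a block. Define an observer that simulates the learner and the other blocks. It observes the base-arm held in this block, and stops observing once the block becomes busy. Then
$$\sum_iB_i\le2L(M+1)+kT/m\le B .$$
By Lemma C.1 and (6), the expected regret in this block against its base-arm $\chi$ is at least
$$\varepsilon T\big(3/8-\mathbb P(\text{the block is busy})-1/16\big).$$
Summing over blocks gives at least $m\varepsilon T/4$. Finally, $\varepsilon=\Omega\big(\sqrt{d/(kT)}/L\big)$. ∎

## D Regret Bound for $m$-Sets

This appendix proves Theorem 3.5. We fix $d$ and let $T\to\infty$. The symbol $o(1)$ denotes a deterministic quantity that may depend on $d$, while $O(\cdot)$ hides only universal constants. Put
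$$\alpha_i(x)=\min\{x_i,1-x_i\},\qquad \nu(x)=\sum_i\alpha_i(x),\qquad \gamma=T^{-3/5},$$
and let $P_\gamma=\{x\in P:\min_i\alpha_i(x)\ge\gamma\}$.

We use systematic sampling (Madow, 1949). Given $x\in P$ and $E\subset[d]$, tile $[0,m)$ by half-open intervals of lengths $x_i$, placing those of $E$ first. Select the intervals that meet $U+\mathbb Z$, where $U$ is uniform on $[0,1)$. The resulting action $\mathrm{Round}(x,E)$ has mean $x$. The size of its intersection with $E$ differs from $\sum_{i\in E}x_i$ by less than one.

### D.1 The Algorithm

Waypoint $a_n$ is played in round $1+11(n-1)$. We will show that $\delta(a_n,a_{n+1})\le11$, so Lemma 4.1(1) joins consecutive waypoints with one exchange per round. The vectors $\tilde\ell_n$ and the index $N$ are now deterministic.

Let $\mathcal G_n$ contain all random choices made before $a_n$ is drawn, and let it be trivial for $n\le0$. Write $p_n=\mathbb E[a_n\mid\mathcal G_n]$, and define $\hat\ell_n$ by (2) with $p_n$ in place of $x_n$. The conditioning argument of Appendix B.1 gives
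$$\mathbb E[\hat\ell_n\mid\mathcal G_n]=\tilde\ell_n,\qquad \mathbb E\sum_t\langle\ell_t,z_t-a\rangle=\mathbb E\sum_{n\le N}\langle\tilde\ell_n,p_n-a\rangle .\tag{7}$$
Also, $0\le\hat\ell_{n,i}\le21a_{n,i}/p_{n,i}$. The algorithm has three components.

**Leader.** For each integer $n$, let
$$x_n=\arg\min_{x\in P_\gamma}\Big\langle\sum_{1\le j\le n-2}g_j,\ x\Big\rangle-\sqrt T\,\Gamma(x),$$
where $g_j$ is defined below. The vector $g_{n-2}$ is known on reaching $a_{n-1}$, so $x_n$ is $\mathcal G_n$-measurable.

**Guide.** The algorithm maintains an internal walk $b_0,b_1,\ldots$ in $G_1$. For $j\ge0$, let $b_{jm}=\mathrm{Round}(x,\{i:x_i>1/2\})$ with $x=x_{(j-2)m}$. Draw $b_0$ at the start. Just before drawing $a_{jm+1}$, draw $b_{(j+1)m}$ and join $b_{jm}$ to it by the $m$-step walk of Lemma 4.1(1).

For $n=jm+s$ with $1\le s\le m$, put $\mathcal H_n=\mathcal G_{(j-1)m}$. Both ends of this walk are drawn after $\mathcal H_n$, from $\mathcal H_n$-measurable points. Hence
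$$\bar x_n:=\mathbb E[b_n\mid\mathcal H_n]=(1-s/m)\,x_{(j-2)m}+(s/m)\,x_{(j-1)m}.$$

**Waypoint.** Write $\bar x=\bar x_n$ and $\nu=\nu(\bar x)$. If $\nu\le1$, set $\rho=1$ and $\pi=0$. Otherwise set $\rho=1/(2\nu)$ and $\pi=\alpha(\bar x)/\nu$. Suppressing the index $n$, define
$$q=(1-\rho)b_n+\rho\bar x,\qquad A=\operatorname{diag}(q_i/\bar x_i)\,(I-\mathbf 1\pi^\top),\qquad u=A^\top(x_n-\bar x).$$
Then set
$$p_n=q+u,\qquad a_n=\mathrm{Round}(p_n,b_n),\qquad g_n=A\hat\ell_n .$$

### D.2 Feasibility and Stability

Let $\|y\|_x^2=\sum_i\psi''(x_i)y_i^2$, with dual norm $\|\cdot\|_{x,*}$. For $x\in P_\gamma$, the formula for $\psi''$ gives
$$|y_i|\le\alpha_i(x)\sqrt{2/\gamma}\,\|y\|_x,\qquad \|g\|_{x,*}^2\le2\sum_ix_i^{3/2}g_i^2 .\tag{8}$$

**Lemma D.1.** *For large $T$, the following hold almost surely for all $n\ge1$ and all $i$, with $g_0=0$.*

(a) *$p_n\in P$, $q_i/2\le p_{n,i}\le2q_i$, and $\delta(a_n,b_n)\le5$.*

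(b) *$|g_{n,i}|=O\big((a_{n,i}+q_i)/\bar x_i\big)$.*

(c) *$\|x_{n+1}-x_n\|_{x_n}\le4\|g_{n-1}\|_{x_n,*}/\sqrt T$ and $|x_{n+1,i}-x_{n,i}|\le T^{-1/30}\alpha_i(x_n)$.*

*Proof.* Assume the claims for all smaller indices. The point $\bar x$ is a convex combination of iterates at most $3m$ steps old. So (c) gives $|x_{n,i}-\bar x_i|=o(1)\alpha_i(\bar x)$, and the same holds for each of the preceding $3m$ iterates.

(a) Put $w_i=q_i(x_{n,i}-\bar x_i)/\bar x_i$, so that $u=w-\pi\sum_iw_i$. If $\nu>1$, then $\pi$ sums to one. If $\nu\le1$, then $u=x_n-\bar x$. In both cases $\sum_iu_i=0$.

Since $\rho\ge1/d$, we have $q_i\ge\bar x_i/d$ and $1-q_i\ge(1-\bar x_i)/d$. Also, $\pi_i\le\alpha_i(\bar x)\le2\bar x_i(1-\bar x_i)$. It follows that $|w_i|=o(1)q_i(1-q_i)$ and $\pi_i\le2d^2q_i(1-q_i)$. Hence $|u_i|=o(1)q_i(1-q_i)$, which proves the first two claims.

If $b=\mathrm{Round}(x,E)$ with $E=\{i:x_i>1/2\}$, then $\|x-\mathbf 1_E\|_1=\nu(x)$ and $\|b-\mathbf 1_E\|_1\le\nu(x)+2$. So $\|b-x\|_1\le2\nu(x)+2$. Each coordinate of $b_n$ agrees with one of the two ends of its walk. Therefore $\|b_n-\bar x\|_1\le4\nu+4+o(1)$, and
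$$\|p_n-b_n\|_1\le\rho(4\nu+4)+o(1)\le8+o(1).$$
The rounding property gives $\delta(a_n,b_n)<\frac12\|p_n-b_n\|_1+1<6$.

(b) We have $g_{n,i}=(q_i/\bar x_i)(\hat\ell_{n,i}-\langle\pi,\hat\ell_n\rangle)$ and $\hat\ell_{n,i}\le42a_{n,i}/q_i$. It suffices to bound $\sum_{j\in a_n}\pi_j/q_j$ when $\nu>1$. For $j\in b_n$, we have $q_j\ge1/2$, so these terms total at most $2$. There are at most five other terms, and each equals $2\alpha_j(\bar x)/\bar x_j\le2$. The sum is at most $12$.

(c) By (b) at index $n-1$, we have $|g_{n-1,i}|=O(1/x_{n,i})$. So (8) gives
$$r:=\frac{4\|g_{n-1}\|_{x_n,*}}{\sqrt T}=O\big(\sqrt d\,\gamma^{-1/4}T^{-1/2}\big)=O\big(\sqrt d\,T^{-1/20}\big)\sqrt\gamma .$$
Let $y\in P_\gamma$ satisfy $s:=\|y-x_n\|_{x_n}\le\sqrt{\gamma/8}$. By (8), $|y_i-x_{n,i}|\le\alpha_i(x_n)/2$. Thus $\psi''\ge\psi''(x_{n,i})/2$ between $x_{n,i}$ and $y_i$.

By optimality of $x_n$, the objective defining $x_{n+1}$ is larger at $y$ than at $x_n$ by at least $\sqrt T\,s(s-r)/4$. This is positive for $s>r$, and $r<\sqrt{\gamma/8}$ for large $T$. Convexity now gives $\|x_{n+1}-x_n\|_{x_n}\le r$. The second claim follows from (8). ∎

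Since the guide moves by at most one exchange per step, (a) gives $\delta(a_n,a_{n+1})\le5+1+5=11$. The algorithm is therefore legal in $G_1$.

### D.3 Proof of Theorem 3.5

Fix $a\in\mathcal A$ and let $x^*=(1-d\gamma)a+m\gamma\mathbf 1\in P_\gamma$. Replacing $a$ by $x^*$ changes the regret by at most $md\gamma T=o(\sqrt T)$.

By (7) and the definition of $u$,
$$\mathbb E\big[\langle g_n,x_n-x^*\rangle\mid\mathcal G_n\big]=\langle\tilde\ell_n,u\rangle+\langle A\tilde\ell_n,\bar x-x^*\rangle .$$
Given $\mathcal H_n$, the quantities $\bar x$, $\rho$ and $\pi$ are fixed, and $q$ has mean $\bar x$. So $A$ has conditional mean $I-\mathbf 1\pi^\top$. Since $\langle\mathbf 1,\bar x-x^*\rangle=0$, the last term has the same expectation as $\langle\tilde\ell_n,q-x^*\rangle$. We obtain the exact identity
$$\mathbb E\langle g_n,x_n-x^*\rangle=\mathbb E\langle\tilde\ell_n,p_n-x^*\rangle .\tag{9}$$

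The point $x_{n+2}$ minimizes the regularized sum of $g_1,\ldots,g_n$. The be-the-leader inequality and $0\le\Gamma\le2\sqrt{md}$ therefore give
$$\sum_{n\le N}\langle g_n,x_{n+2}-x^*\rangle\le2\sqrt{mdT}.$$

By Lemma D.1(c), the local norms at $\bar x_{n-1}$, $\bar x_n$, $x_n$ and $x_{n+1}$ agree up to a factor $1+o(1)$. Together with its first inequality, this gives
$$\langle g_n,x_n-x_{n+2}\rangle\le O(T^{-1/2})\big(\|g_n\|_{\bar x_n,*}^2+\|g_{n-1}\|_{\bar x_{n-1},*}^2\big).$$
By parts (a) and (b), $\mathbb E[g_{n,i}^2\mid\mathcal H_n]=O(1/\bar x_{n,i})$. Hence, by (8),
$$\mathbb E\|g_n\|_{\bar x_n,*}^2=O\Big(\mathbb E\sum_i\sqrt{\bar x_{n,i}}\Big)=O(\sqrt{md}).$$

Summing over $n\le N\le T$ gives $\mathbb E\sum_{n\le N}\langle g_n,x_n-x^*\rangle=O(\sqrt{mdT})$. By (7) and (9), the regret is $O(\sqrt{mdT})+o(\sqrt T)$, which proves the theorem. ∎
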